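# From Polynomial Programs to Linear Loops: Completeness of Loop Synthesis over the Algebraic Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which polynomial invariants can be maintained by a loop when the number of auxiliary variables is not bounded in advance. We work over an algebraically closed field of characteristic zero, and call a program non-trivial if the variables of the invariant run through infinitely many states. We prove that an invariant of any non-trivial program with polynomial assignments, nondeterministic branching and disequality guards is also an invariant of a non-trivial *linear* loop with auxiliary variables.

We then ask whether linear loops of bounded size, each visiting every state only finitely often, can be started from *every* state satisfying the invariant. We show that this is decidable over the algebraic numbers, and that a sufficient number of variables can be computed from the invariant.

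Both results rest on a geometric theorem: a positive-dimensional affine variety that is not of log general type carries a non-constant Laurent polynomial curve through each of its points. Its proof uses a recent theorem of Xu on Fano varieties. Deciding whether a single non-trivial loop exists remains open.

## 1 Introduction

Loop synthesis asks for a loop that maintains a given invariant. Humenberger and Kovács [HK20] solve this task for polynomial equalities by searching for a system of linear recurrences with constant coefficients, that is, for a linear loop. Their method is complete within two restrictions: the updates are linear, and the number of variables is fixed beforehand. They single out the derivation of such a bound from the invariant as an open challenge.

Later work allows polynomial updates and branching, within a fixed template [BMP25a, BMP25b]. This raises a basic question: is there an invariant that a polynomial program can maintain but no linear loop can? We show that over the algebraic numbers, and with auxiliary variables, there is none.

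**Motivating Example.** Both loops of Figure 1 maintain Markov's equation $x^2+y^2+z^2=3xyz$.

```
(x,y,z) ← (1,1,1)                    (x,y,z) ← (1,1,1)
while true do                        while true do
  (x,y,z) ← (y, z, 3yz − x)            (x,y,z) ← (x, z, 3z − y)
end                                  end

(a) Polynomial loop                  (b) Linear loop
```
*Figure 1. Two loops with a common invariant.*

The values in (a) grow doubly exponentially, so no linear loop of any size simulates (a). Loop (b) exists because the equation becomes a conic once $x$ is frozen. A general invariant offers no such shortcut. We prove that a counterpart of (b) exists nevertheless.

**Synthesis Without a Variable Bound.** We call the variables of the invariant *visible* and all others *auxiliary*. The field is algebraically closed of characteristic zero, as in [HK20].

> **Problem (Unbounded Loop Synthesis).** Given polynomial equalities in $x_1,\dots,x_d$, find, using any number of auxiliary variables,
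>
> (i) a loop that maintains them and has infinitely many visible states; or
>
> (ii) a bound $s$ and, for every state satisfying them, a linear loop with at most $s$ variables that starts there, maintains them, and visits each visible state only finitely often.

We show that for (i), linear loops succeed whenever a polynomial program does. For (ii), we give an exact criterion and a decision procedure. In both cases the obstruction is a classical property from birational geometry, that of being of *log general type*.

**Beyond Loop Synthesis.** Our results have two further consequences.

- *Number sequences.* Suppose that a tuple of sequences is defined by polynomial recurrences and takes infinitely many values. Then some tuple of C-finite sequences takes infinitely many values and satisfies all the same algebraic relations among terms of equal index.
- *Hyperbolicity.* A positive-dimensional complex affine variety without entire curves is of log general type. The same holds for one over $\bar{\mathbb Q}$ with only finitely many points over each finitely generated subring. For affine varieties, this is one direction of the conjectures of Lang and Vojta [Lan86, Voj87].

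**Contributions.** Over an algebraically closed field of characteristic zero, we prove the following.

- An irreducible affine variety of positive dimension, with arbitrary singularities, is either of log general type or has Laurent polynomial curves of bounded degree through all of its points (Theorem 11).
- For every non-trivial program with polynomial assignments, nondeterministic branching and disequality guards, some non-trivial linear loop with auxiliary variables satisfies all of its invariants in the visible variables (Theorem 12).
- Problem (ii) is decidable over $\bar{\mathbb Q}$. When it is solvable, the number of variables needed is bounded in terms of $d$ and the degree of the invariant (Theorems 14 and 15).
- Completeness fails if programs may divide. Over $\bar{\mathbb Q}$, extending it to equality guards is equivalent to a form of the Lang–Vojta conjecture (Section 5).

## 2 Preliminaries

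Throughout, $\mathbb K$ is an algebraically closed field of characteristic zero. Topological terms refer to the Zariski topology, and varieties are irreducible. The theory of such fields has quantifier elimination and is decidable. In particular, a first-order statement keeps its truth value in every algebraically closed extension field. We refer to this as *transfer*.

### 2.1 Invariants and Laurent Curves

An *invariant* is a finite conjunction of polynomial equalities in $x_1,\dots,x_d$. We identify it with its zero set $V\subseteq\mathbb K^d$.

A *Laurent curve* in $V$ of degree at most $m$ is a non-constant map
$$\gamma(z)=\sum_{j=-m}^{m}c_jz^j,\qquad c_j\in\mathbb K^d,$$
with $\gamma(\mathbb K^*)\subseteq V$. It passes *through* the point $\gamma(1)$. We write $\Lambda_m(V)$ for the first-order statement

> through every point of $V$ there is a Laurent curve in $V$ of degree at most $m$.

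### 2.2 Log General Type and Rational Curves

Let $W\subseteq\mathbb K^d$ be a closed subvariety of positive dimension. A *log resolution* $(Y,D,\rho)$ of $W$ consists of a smooth projective variety $Y$, a reduced simple normal crossing divisor $D$, and a proper birational morphism $\rho:Y\setminus D\to W$.

The variety $W$ is of *log general type* if $K_Y+D$ is big. For a fixed ample divisor $H$, this means that $m(K_Y+D)-H$ has a non-zero section for some $m\ge1$. The property is independent of the log resolution and is unchanged by extension of the algebraically closed ground field [Iit82].

We use four results from the literature, in the terminology of [KM98]. The last three are stated over $\mathbb C$.

**Theorem 1** ([Tsu79]). *If $W$ is of log general type, then every variety $Z$ admits only finitely many dominant morphisms $Z\to W$.*

**Theorem 2** ([BCHM10, Corollary 1.3.3]). *Let $(Y,\Delta)$ be a projective $\mathbb Q$-factorial klt pair such that $K_Y+\Delta$ is not pseudo-effective. Then some $(K_Y+\Delta)$-minimal model program $Y\dashrightarrow Y'$ ends with a Mori fibre space $Y'\to S$.*

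Here $Y'$ is $\mathbb Q$-factorial and the transformed pair $(Y',\Delta')$ is klt. The fibration has positive relative dimension and relative Picard number one, and $-(K_{Y'}+\Delta')$ is relatively ample. Outside a closed subset of codimension at least two, $Y'$ is identified with an open subset of $Y$.

**Theorem 3** ([HMX14, Theorems 1.1 and 1.5]). *Fix a bound on the dimension.*

1. *The log canonical thresholds of reduced divisors on $\mathbb Q$-factorial klt varieties contain no infinite strictly increasing sequence.*
2. *Let $I\subseteq[0,1]$ satisfy the descending chain condition. Among projective log canonical pairs $(G,\Delta)$ with $K_G+\Delta\equiv0$ and coefficients in $I$, only finitely many coefficients occur.*

A *free curve* in a smooth variety $Y$ is a non-constant morphism $c:\mathbb P^1\to Y$ such that $c^*T_Y$ is globally generated. Near a free curve $c$, the space $\operatorname{Hom}(\mathbb P^1,Y)$ is smooth of dimension $\dim Y-K_Y\cdot c$, and evaluation at any point of $\mathbb P^1$ is a smooth morphism. A general deformation of $c$ is free and avoids any given closed subset of codimension at least two [Kol96, II.3].

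**Theorem 4** ([Xu26, Theorem 1.1]). *The smooth locus of a klt Fano variety of positive dimension contains a free curve.*

Theorem 4 comes from a recent preprint, and our main results depend on it. A second proof is given in [CT26b, Corollary 6.2].

## 3 The Programming Model

A program has variables $x_1,\dots,x_s$, of which the first $d$ are visible. Let $\pi:\mathbb K^s\to\mathbb K^d$ be the projection onto them.

**Polynomial programs.** As in [MS04], a *polynomial program* is a finite directed graph of locations. Each edge carries a guard $h\neq0$, where $h$ is a polynomial, and a polynomial update $F:\mathbb K^s\to\mathbb K^s$. A run begins at a fixed initial location in a fixed state $A\in\mathbb K^s$. It may follow any edge whose guard holds.

One location is *observed*. Let $R\subseteq\mathbb K^d$ be the set of all $\pi(u)$ such that the state $u$ is reachable at that location. The program *satisfies* $V$ if $R\subseteq V$, and it is *non-trivial* if $R$ is infinite. The closure $\overline R$ is its *strongest invariant*.

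**Linear loops.** As in [HK20], a *linear loop* of size $s$ is a system
$$X_0=A,\qquad X_{n+1}=BX_n,\qquad B\in GL_s(\mathbb K).$$
It is a polynomial program with one location, and it *starts at* $\pi(A)$. We call it *transient* if the sequence $\pi(X_n)$ takes each value only finitely often. Transient loops are non-trivial.

**Lemma 5.** *If $V$ contains a Laurent curve of degree at most $m$ through $a$, then a transient linear loop of size $d+2m$ starts at $a$ and satisfies $V$. Its matrix is upper triangular.*

*Proof.* Let $\gamma=\sum_jc_jz^j$ be the curve. Introduce auxiliary variables $u_j$ for $0<|j|\le m$. Initialize $\boldsymbol x\gets a$ and $u_j\gets1$, and iterate the simultaneous update
$$\boldsymbol x\gets\boldsymbol x+\sum_{j\ne0}(2^j-1)\,c_ju_j,\qquad u_j\gets2^ju_j .$$
After $n$ iterations, $u_j=2^{jn}$ and $\boldsymbol x=\gamma(2^n)\in V$. The numbers $2^n$ are distinct and $\gamma$ has finite fibres, so the loop is transient. ∎

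## 4 Completeness of Linear Loops

### 4.1 Overview of the Method

We pass from a polynomial program to a linear loop in three steps.

1. No component of the strongest invariant is of log general type (Section 4.2).
2. An affine variety that is not of log general type carries a family of rational curves through a general point with at least as many parameters as poles (Section 4.3).
3. These parameters can be spent on merging poles until at most two remain (Section 4.4).

A rational curve with at most two poles is a Laurent curve, so Lemma 5 then applies.

### 4.2 Strongest Invariants of Polynomial Programs

**Proposition 6.** *No positive-dimensional irreducible component of the strongest invariant of a polynomial program is of log general type.*

*Proof.* A *cell* at a location is an irreducible component of the closure of the states reachable there. There are finitely many cells.

Suppose that an edge with guard $h\ne0$ and update $F$ is taken from a state in a cell $Z$. Then $h$ does not vanish identically on $Z$. Hence the reachable states of $Z$ with $h\neq0$ are dense in $Z$. Their images are reachable, so $F(Z)$ lies in a cell at the target location.

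Assume that a component $W$ of $\overline R$ is of log general type. By Theorem 1, the set $\Phi$ of dominant morphisms from cells to $W$ is finite. Let $\Xi\subseteq W$ be the union of the following sets:

- (a) the intersections of $W$ with the other components of $\overline R$;
- (b) the sets $\overline{\pi(Z)}$, for cells $Z$, that are proper subsets of $W$;
- (c) the sets $\overline{\phi(F(Z))}$ that are proper subsets of $W$, where $Z$ is a cell, $F$ is an update, and $\phi\in\Phi$ is defined on a cell containing $F(Z)$;
- (d) the points $\phi(A)$, where $\phi\in\Phi$ is defined on a cell containing the initial state $A$.

This is a finite union of proper closed subsets of $W$. As $R\cap W$ is dense in $W$, there is a point $b\in (R\cap W)\setminus\Xi$.

Take a run $A=u_0,\dots,u_n$ that ends at the observed location with $\pi(u_n)=b$. Let $F_1,\dots,F_n$ be its updates. By the second paragraph, we can choose cells $Z_j\ni u_j$ with $F_j(Z_{j-1})\subseteq Z_j$.

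The irreducible set $\pi(Z_n)\subseteq\overline R$ contains $b$, so it lies in $W$ by (a). We therefore have morphisms
$$\phi_j=\pi\circ F_n\circ\dots\circ F_{j+1}:Z_j\to W,\qquad \phi_j(u_j)=b .$$
By (b), $\phi_n$ is dominant. By (c), if $\phi_j$ is dominant then so is $\phi_{j-1}$. Thus $\phi_0\in\Phi$, and $b=\phi_0(A)$ lies in $\Xi$ by (d). This is a contradiction. ∎

### 4.3 Rational Curves with Enough Parameters

In this section and the next, $W\subseteq\mathbb C^d$ is a closed subvariety of positive dimension with a log resolution $(Y,D,\rho)$. The coordinates $x_i\circ\rho$ are regular outside $D$. Fix $\ell\geq1$ bounding their pole orders along the components of $D$.

**Proposition 7.** *If $W$ is not of log general type, then $Y$ contains a free curve $c$ with $(K_Y+D)\cdot c\le0$.*

The first half of the proof is the threshold argument of [DHP13, Gon15].

*Proof.* The sections $1,x_1,\dots,x_d$ of $\mathcal O_Y(\ell D)$ define a birational map, so $D$ is big. The sum of a pseudo-effective and a big divisor is big. Hence $K_Y+(1-1/i)D$ is not pseudo-effective for any integer $i\ge2$.

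Apply Theorem 2 to the klt pair $(Y,(1-1/i)D)$. We obtain a Mori fibre space $Y_i\to S_i$. Let $D_i$ be the transform of $D$, and let $G_i$ be a general fibre.

The divisor $D_i$ is big, and so is $D_i|_{G_i}$. Since the relative Picard number is one, $D_i$ is relatively ample. There is thus a rational number $\tau_i>1-1/i$ such that
$$K_{Y_i}+\tau_iD_i\equiv0\quad\text{over }S_i. \tag{1}$$

We claim that $\tau_i\ge1$ for some $i$. The log canonical threshold of $D_i$ on $Y_i$ lies in $(1-1/i,1]$. By Theorem 3(1), it equals $1$ for all large $i$.

If the claim fails, pass to a subsequence along which $(Y_i,D_i)$ is log canonical and $\tau_i$ increases strictly to $1$. The pairs $(G_i,\tau_iD_i|_{G_i})$ are then log canonical, with numerically trivial log canonical divisor. Each $D_i|_{G_i}$ is reduced and non-zero, and the set $\{\tau_i\}$ satisfies the descending chain condition. This contradicts Theorem 3(2) and proves the claim.

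Fix $i$ with $\tau_i\ge1$. The general fibre $G_i$ is klt, and $-K_{G_i}$ is ample by (1). By Theorem 4, its smooth locus contains a free curve $c$.

Along that locus, $Y_i$ and the fibration are smooth, and the normal bundle of $G_i$ is trivial. An extension of globally generated bundles on $\mathbb P^1$ is globally generated. So $c$ is also free in the smooth locus of $Y_i$. By (1),
$$(K_{Y_i}+D_i)\cdot c=(1-\tau_i)\,D_i\cdot c\le0 .$$
A general deformation of $c$ avoids any given closed subset of codimension at least two. It therefore lies in the open subset that $Y_i$ shares with $Y$. There it is a free curve with the same intersection number. ∎

### 4.4 Merging Poles

Let $\mathbb L$ be the field of Puiseux series in $t$ over $\mathbb C$. It is algebraically closed. Its absolute value $|u|=2^{-\operatorname{ord}_t u}$ has value group $2^{\mathbb Q}$. An element with $|u|\le1$ has a *reduction* in $\mathbb C$, obtained by setting $t=0$.

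Fix a centre $\zeta\in\mathbb L$. For real $r>0$, the Gauss norm
$$\Big\|\sum_j\alpha_j(z-\zeta)^j\Big\|_r=\max_j|\alpha_j|\,r^j$$
is multiplicative and extends to $\mathbb L(z)$. The norm of a tuple is the maximum of the norms of its entries.

Suppose that $r=|\lambda|$ with $\lambda\in\mathbb L^*$. Substituting $z=\zeta+\lambda w$ and reducing coefficients gives a homomorphism of $\mathbb C$-algebras
$$\{u\in\mathbb L(z):\|u\|_r\le1\}\longrightarrow\mathbb C(w),\qquad u\mapsto\bar u,$$
with kernel $\{u:\|u\|_r<1\}$. If $\|u\|_r=1$, then
$$\|u\|_{r'}=(r'/r)^{\deg\bar u}\quad\text{for all $r'>r$ close enough to $r$}, \tag{2}$$
where $\deg$ is the degree of the numerator minus that of the denominator. For polynomials, (2) is immediate from the definition. The general case follows by multiplicativity.

**Lemma 8.** *Let $f=b+g/P\in\mathbb L(z)^d$ satisfy the equations of $W$. Assume that $b\in\mathbb L^d$ has a reduction $a\in\mathbb C^d$, that $P\in\mathbb L[z]$ is monic of degree $e$, and that $g\in\mathbb L[z]^d$ is non-zero of degree less than $e$. Assume also one of the following:*

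1. *no three distinct roots of $P$ are pairwise equidistant;*
2. *$P\in\mathbb C[z]$, and some coefficient of $g$ has absolute value greater than $1$.*

*Then $W$ contains a Laurent curve of degree at most $e$ through $a$.*

*Proof.* The tuple $h=g/P$ is non-zero and vanishes at $\infty$, so it has a pole $\zeta\in\mathbb L$. Take $\zeta$ as the centre.

The function $r\mapsto\|h\|_r$ is continuous and consists of finitely many pieces $\beta r^j$ with $\beta\in2^{\mathbb Q}$ and $j\in\mathbb Z$. It tends to $\infty$ as $r\to0$ and to $0$ as $r\to\infty$. Let $r$ be the largest radius with $\|h\|_r=1$. Then $\|h\|_{r'}<1$ for all $r'>r$. The piece to the right of $r$ is non-constant, so $r\in2^{\mathbb Q}$. Choose $\lambda$ with $|\lambda|=r$ and reduce.

We have $\bar h\ne0$. By (2), every non-zero entry of $\bar h$ has negative degree. Thus $\bar f=a+\bar h$ is non-constant, takes the value $a$ at $\infty$, and satisfies the equations of $W$.

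Multiply $P$ and $g$ by a common constant so that $\|P\|_r=\|g\|_r=1$. Then $\bar h=\bar g/\bar P$ with $\deg\bar P\le e$. The roots of $\bar P$ are the reductions of $(\zeta'-\zeta)/\lambda$, where $\zeta'$ runs over the roots of $P$ with $|\zeta'-\zeta|\le r$. Two such roots have different reductions exactly when their distance is $r$.

In case 1, it follows that $\bar P$ has at most two distinct roots. In case 2, we have $\zeta\in\mathbb C$ and $\|h\|_1>1$, so $r>1$. The roots of $P$ are then at mutual distance at most $1<r$, and $\bar P$ has a single root.

Choose a Möbius transformation $\mu$ such that $\mu(1)=\infty$ and the roots of $\bar P$ lie in $\{\mu(0),\mu(\infty)\}$. Then $\bar f\circ\mu$ has poles only at $0$ and $\infty$, of order at most $e$. It is the required Laurent curve. ∎

**Example 9.** On the surface $x_1x_2x_3=1$, the curve
$$f(z)=\Big(\frac{z-t}{z-t^2},\ \frac{z-t^2}{z-t^3},\ \frac{z-t^3}{z-t}\Big)$$
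has three poles. Substituting $z=t^3+tw$ and reducing merges two of them. The result is $\big(\frac{w-1}{w},1,\frac{w}{w-1}\big)$, a reparameterization of the Laurent curve $(z,1,z^{-1})$.

**Proposition 10.** *If $Y$ contains a free curve $c_0$ with $(K_Y+D)\cdot c_0\le0$, then $\Lambda_m(W)$ holds for some $m$.*

*Proof.* Put $k=D\cdot c_0$ and $e=\ell k$. Let $\mathcal H$ be an irreducible open neighbourhood of $c_0$ in $\operatorname{Hom}(\mathbb P^1,Y)$ consisting of free curves. Evaluation at $\infty$ is a smooth morphism $\mathcal H\to Y$, so its image is open. Choose a dense open set $W^\circ\subseteq W$ over which $\rho$ is an isomorphism and whose preimage lies in this image.

*Points of $W^\circ$.* Fix $a\in W^\circ$. Let $M$ be an irreducible component of $\{c\in\mathcal H: c(\infty)=\rho^{-1}(a)\}$. Then
$$\dim M=-K_Y\cdot c_0\ \ge\ k .$$
For $c\in M$, the divisor $c^*D$ is effective of degree $k$ and avoids $\infty$. It is the divisor of zeros of a monic polynomial $P_c$ of degree $k$, and
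$$\rho\circ c=a+g_c/P_c^{\,\ell},\qquad g_c\in\mathbb C[z]^d,\quad\deg g_c<e .$$
The coefficients of $P_c$ and $g_c$ are regular functions on $M$.

As $\rho$ is an isomorphism near $c(\infty)$, the map $\rho\circ c$ is non-constant and determines $c$. Hence $g_c\ne0$ and $k\geq 1$, and the constructible set $\Sigma=\{(P_c,g_c):c\in M\}$ has dimension at least $k$. By transfer, every $(P,g)\in\Sigma(\mathbb L)$ has $g\neq0$, and $a+g/P^\ell$ satisfies the equations of $W$.

Project $\Sigma$ to the $k$-dimensional space of monic polynomials of degree $k$. There are two cases.

- *The image is dense.* It then contains a dense open set. The product $\mathbb C^*t\times\dots\times\mathbb C^*t^k$ is dense in $\mathbb L^k$, because its factors are infinite. So there is $(P,g)\in\Sigma(\mathbb L)$ such that $P$ has roots $\zeta_i\in\mathbb C^*t^i$ for $i=1,\dots,k$. For $i<j<j'$ we have $|\zeta_i-\zeta_j|=2^{-i}>2^{-j}=|\zeta_j-\zeta_{j'}|$. Case 1 of Lemma 8 applies to $a+g/P^\ell$.
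- *The image is not dense.* The fibre over some $P\in\mathbb C[z]$ is then infinite. Some coefficient of $g$ takes infinitely many values on this fibre, and hence all but finitely many. By transfer, it takes the value $1/t$ at an $\mathbb L$-point of the fibre. Case 2 of Lemma 8 applies to $a+g/P^\ell$.

In both cases, $W$ contains a Laurent curve of degree at most $e$ through $a$.

*Arbitrary points.* Let $a\in W$. Take an irreducible curve in $W$ that contains $a$ and meets $W^\circ$. Parameterizing one of its branches at $a$ gives a point $b\in W^\circ(\mathbb L)$ with reduction $a$.

By the first part and transfer, there is a Laurent curve $\gamma$ over $\mathbb L$ of degree at most $e$ through $b$. Then
$$\gamma\Big(\frac{z-1}{z}\Big)=b+\frac{g}{z^e(z-1)^e}$$
with $g\ne0$ and $\deg g<2e$. The denominator has only two distinct roots. Case 1 of Lemma 8 gives a Laurent curve of degree at most $2e$ through $a$. Hence $\Lambda_{2e}(W)$ holds. ∎

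We now return to an arbitrary field $\mathbb K$.

**Theorem 11.** *Let $W\subseteq\mathbb K^d$ be a closed subvariety of positive dimension that is not of log general type. Then $\Lambda_m(W)$ holds for some $m$.*

*Proof.* The variety $W$ is defined over a countable algebraically closed subfield of $\mathbb K$, and this subfield embeds in $\mathbb C$. Neither the hypothesis nor $\Lambda_m(W)$ changes under extension of algebraically closed fields. So we may assume $\mathbb K=\mathbb C$ and apply Propositions 7 and 10. ∎

The hyperbolicity statements of Section 1 follow. A Laurent curve $\gamma$ gives the entire curve $w\mapsto\gamma(\exp w)$. It also gives infinitely many points $\gamma(2^n)$ over one finitely generated ring.

### 4.5 Synthesizing a Single Loop

**Theorem 12.** *Consider a non-trivial polynomial program over $\mathbb K$ with set of visible states $R\subseteq\mathbb K^d$. There is an $m$ such that, for all but finitely many $a\in R$, some transient linear loop of size $d+2m$ starts at $a$ and satisfies every invariant of the program in the visible variables.*

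*Proof.* All but finitely many points of $R$ lie on a positive-dimensional component of $\overline R$. By Proposition 6 and Theorem 11, there is an $m$ such that $\Lambda_m(W)$ holds for each such component $W$. Lemma 5 provides a loop that satisfies $W$. Every invariant of the program contains $\overline R$, and hence $W$. ∎

Finding such a loop requires no knowledge of the program. Given $V$, let $\mathcal C_m(V)$ be the following polynomial constraint problem in unknown vectors $c_{-m},\dots,c_m$:

- for each equation $p=0$ of $V$, all coefficients of $p\big(\sum_jc_jz^j\big)$ vanish;
- some entry of some $c_j$ with $j\ne0$ is non-zero.

Its solutions are exactly the Laurent curves in $V$ of degree at most $m$. The proof of Theorem 12 therefore gives the following.

**Corollary 13.** *Let $\mathbb K=\bar{\mathbb Q}$. Solve $\mathcal C_1(V),\mathcal C_2(V),\dots$ in turn, and apply Lemma 5 to the first solution. This procedure terminates if and only if some non-trivial polynomial program satisfies $V$. It then returns a transient linear loop that satisfies $V$.* ∎

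### 4.6 Synthesizing Loops for All Initial States

Call $V$ *uniformly realizable with $s$ variables* if, for every $a\in V$, some transient linear loop of size at most $s$ starts at $a$ and satisfies $V$. Call it *uniformly realizable* if this holds for some $s$. This is Problem (ii).

Non-triviality alone would be too weak here. Any non-trivial loop can be made to start at $a$ by interleaving it with the constant sequence $a$.

**Theorem 14.** *For an invariant $V\subseteq\mathbb K^d$, the following are equivalent:*

1. *$V$ is uniformly realizable;*
2. *every irreducible component of $V$ has positive dimension and is not of log general type;*
3. *$\Lambda_m(V)$ holds for some $m$.*

*Proof.* Theorem 11 shows that 2 implies 3, and Lemma 5 shows that 3 implies 1.

Assume 1. By adding constant variables, we may take all the loops to have size $s$. The set
$$\mathcal L=\{(B,A)\in GL_s(\mathbb K)\times\mathbb K^s:\ \pi(B^nA)\in V\text{ for all }n\ge0\}$$
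is closed. The automorphism $\sigma(B,A)=(B,BA)$ maps it into itself. The descending chain of closed sets $\sigma^n(\mathcal L)$ stabilizes, so $\sigma(\mathcal L)=\mathcal L$. Some power $\sigma^N$ with $N\geq1$ therefore maps each component of $\mathcal L$ onto itself.

Let $W$ be a component of $V$, and put $\phi(B,A)=\pi(A)$. Every point of $W$ is the image of a transient loop in $\mathcal L$. So some component $Z$ of $\mathcal L$ contains transient loops whose images form a dense subset of $W$. The set $\overline{\phi(Z)}$ is irreducible and lies between $W$ and $V$, so it equals $W$.

All morphisms $\phi\circ\sigma^{Nj}:Z\to W$ with $j\ge0$ are thus dominant. At a transient loop they take infinitely many values. Hence $\dim W\ge1$, and $W$ is not of log general type by Theorem 1. ∎

**Remark.** One matrix can serve for all initial states, as it does for the parameterized loops of [HK20]. Each sequence $\gamma(2^n)$ satisfies the recurrence with characteristic polynomial $\prod_{|j|\le m}(\omega-2^j)$. This gives a fixed rational matrix of size $d(2m+1)$. Only the initial values depend on $a$, though in general not linearly.

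Theorem 14 provides a finite certificate for either answer, which leads to Algorithm 1.

> **Algorithm 1. Deciding uniform realizability**
>
> **Input:** an invariant $V\subseteq\bar{\mathbb Q}^d$.
>
> **Output:** a number $s$ such that $V$ is uniformly realizable with $s$ variables, or "no" if there is none.
>
> 1. Compute the irreducible components $W_i$ of $V$. If one is a point, return "no".
> 2. For each $i$, compute a log resolution $(Y_i,D_i,\rho_i)$ of $W_i$ and a hyperplane section $H_i$ of $Y_i$.
> 3. For $m=1,2,\dots$:
>    - if $\Lambda_m(V)$ holds, return $d+2m$;
>    - if some $m(K_{Y_i}+D_i)-H_i$ has a non-zero section, return "no".

**Theorem 15.**

1. *Algorithm 1 terminates and is correct.*
2. *For all $d$ and $\delta$ there is a number $s(d,\delta)$ with the following property. If $V\subseteq\mathbb K^d$ is uniformly realizable and is defined by equations of degree at most $\delta$, then it is uniformly realizable with $s(d,\delta)$ variables.*

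*Proof.* (1) Irreducible decomposition and global sections of coherent sheaves are computable with Gröbner bases. Resolution of singularities is algorithmic in characteristic zero [BM97]. The statement $\Lambda_m(V)$ is first-order and hence decidable. By Theorem 14, exactly one of the two tests in step 3 eventually succeeds. The answers are correct by Lemma 5 and Theorem 14.

(2) Only the linear span of the equations matters. So the invariants in question form a single family $V_y$, where $y$ ranges over an affine space of coefficients. By Noetherian induction and Lemma 5, it suffices to prove the following for each closed subvariety $T$ of that space: on some dense open subset of $T$, either $\Lambda_m(V_y)$ holds for a fixed $m$, or no $V_y$ is uniformly realizable.

Apply Theorem 14 to the generic member $V_\eta$, over the algebraic closure of $\mathbb K(T)$. If $\Lambda_m(V_\eta)$ holds for some $m$, then $\Lambda_m(V_y)$ holds on a dense open subset of $T$ by quantifier elimination.

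Otherwise some component of $V_\eta$ is a point or is of log general type. In the latter case, choose a log resolution of it, an ample divisor $H$, and a non-zero section of some $m(K_Y+D)-H$. These data and the decomposition of $V_\eta$ are defined over a finite extension of $\mathbb K(T)$. They spread out over a variety $T'$ that dominates $T$. After shrinking $T'$, they specialize at each point to data of the same kind [Gro66, §§8–9].

The image of $T'$ contains a dense open subset of $T$. For $y$ in that subset, $V_y$ violates condition 2 of Theorem 14. ∎

**Example 16.** Let $V$ be given by $x_1^\delta+\dots+x_d^\delta=1$ with $d\ge2$. Its projective closure $Y$ and the divisor $D$ at infinity are smooth, and $K_Y+D=(\delta-d)H$ for the hyperplane class $H$. So $V$ is uniformly realizable if and only if $\delta\le d$.

Thus transient linear loops of bounded size start from every solution of $x^3+y^3+z^3=1$. This fails for $x^4+y^4+z^4=1$, although that surface contains lines and so admits some transient loops.

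## 5 Limits of Completeness

In this section $\mathbb K=\bar{\mathbb Q}$.

**Equality Guards.** Extending completeness to guards of the form $h=0$ is a Diophantine problem. Statement 2 below is a form of the Lang–Vojta conjecture for affine varieties [Lan86, Voj87].

**Proposition 17.** *The following are equivalent:*

1. *every invariant satisfied by a non-trivial polynomial program with equality guards is satisfied by a non-trivial linear loop;*
2. *every closed set $V\subseteq\bar{\mathbb Q}^d$ with infinitely many points over a finitely generated subring of $\bar{\mathbb Q}$ contains a positive-dimensional closed subvariety that is not of log general type.*

*Proof.* By Proposition 6, Theorem 11 and Lemma 5, the conclusions of the two statements are equivalent for each $V$. It remains to compare their hypotheses.

All states of a program lie in the ring generated by its finitely many constants. Conversely, fix a finitely generated ring. A nondeterministic program can reach every $d$-tuple over it, by building signed monomials in the generators and adding them to the visible variables. It then tests the equations of $V$ on the way to the observed location. Its visible states are exactly the points of $V$ over that ring. ∎

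**Division.** Let $E$ be the elliptic curve $y^2=x^3-2$. The point $(3,5)$ has infinite order. Repeated doubling is thus a non-trivial loop with rational updates that maintains this equation.

No linear loop does so non-trivially. The closure of $\{B^n:n\ge0\}$ is a linear algebraic group. Its finitely many components are rational varieties, and every morphism from a rational variety to $E$ is constant.

**Strongest Invariants.** The loop of Theorem 12 may satisfy more invariants than the given program. This cannot always be avoided. Let
$$V=\{(\boldsymbol x,\boldsymbol u)\in\mathbb K^3\times\mathbb K^3:\ x_2^2x_3=x_1^3-2x_3^3,\ \ \boldsymbol u\cdot\boldsymbol x=1\},$$
which maps to $E$ by $(\boldsymbol x,\boldsymbol u)\mapsto[\boldsymbol x]$.

Doubling on $E$ is given by a triple $\boldsymbol\varphi$ of quartic forms with no common zero on $E$. By the Nullstellensatz, some power of $\boldsymbol u\cdot\boldsymbol x$ equals $\boldsymbol\psi\cdot\boldsymbol\varphi$ modulo the cubic, for a polynomial triple $\boldsymbol\psi(\boldsymbol x,\boldsymbol u)$. So the polynomial update $(\boldsymbol x,\boldsymbol u)\gets(\boldsymbol\varphi,\boldsymbol\psi)$ preserves $V$.

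Started at $((3,5,1),(0,0,1))$, this loop passes over infinitely many points of $E$. By the previous paragraph, a linear loop satisfying $V$ passes over only finitely many. Hence no linear loop has the same strongest invariant.

## 6 Related Work

**Synthesis.** The constraint-based method of [HK20, HABK22] is complete for linear loops of a given size. Synthesis with a fixed number of variables is studied further in [AKSV25]. Constructions are known for pure difference binomials [KKV23] and for a single quadratic equation [HKKV24]. Several of these results produce loops over $\mathbb Q$, and ours do not subsume them. Our results instead cover arbitrary polynomial equalities and arbitrarily many variables.

Polynomial and branching loops are synthesized from templates in [BMP25a, BMP25b]. By Corollary 13, whenever a template with disequality guards has a non-trivial solution over $\bar{\mathbb Q}$, the same invariant is satisfied by a non-trivial triangular linear loop.

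Solvable polynomial loops can be simulated exactly by larger linear loops [OBP16]. For unsolvable loops, [ABK+23] builds a solvable loop that retains the invariants among the well-behaved variables. Theorem 12 gives up simulation, but it applies to every non-trivial polynomial program and retains all invariants in the visible variables.

**Algebraic Geometry.** For surfaces, covering by rational curves with at most two punctures goes back to the classification of open surfaces and to Keel and McKernan [KMc99]. Chen and Tseng [CT26a, CT26b] obtain a covering by affine lines in every dimension when $K_Y+D$ is not pseudo-effective. Theorem 11 also treats the case where $K_Y+D$ is pseudo-effective but not big. This case includes tori, Markov's surface and all affine log Calabi–Yau varieties, and in it there is no covering family of affine lines. Lu and Zhang [LZ17] derive positivity of $K_Y+D$ from hyperbolicity, under assumptions on the boundary strata as well.

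Several ingredients have precedents. Amerik and Campana [AC08] show that dense orbits of rational self-maps exclude fibrations of general type, and Proposition 6 is in that spirit. Lemma 8 is a non-archimedean relative of Brody's rescaling [Bro78]. Similar limits of polynomial curves are taken by Jelonek and Lasoń [JL18]. Degenerating the punctures of a rational curve is central to the work of Keel and Yu [KY23] on affine log Calabi–Yau varieties that contain a torus.

## 7 Conclusions

Over algebraically closed fields of characteristic zero, linear loops with auxiliary variables can non-trivially maintain every invariant that a polynomial program with disequality guards can. For transient loops from all initial states, a sufficient number of variables is determined by the invariant, and over $\bar{\mathbb Q}$ it can be computed.

Several questions remain. We do not know whether the existence of a single non-trivial loop is decidable, since a variety of log general type may contain isolated Laurent curves. We have no explicit estimate for $s(d,\delta)$. Our loops may need algebraic coefficients even when the program is rational. They may also keep a visible variable constant that the program changes.
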